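\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\side}{\operatorname{side}}

\begin{document}

\title{A central limit theorem for mixed-pair mutual information under a logarithmic moment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}
We estimate the mutual information between a countably valued random variable $X$ and a
continuous random vector $Y\in\R^d$. In every dimension we construct one estimator that is
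root-$N$ asymptotically normal, with the variance of the oracle that knows the distribution.
It suffices that the probabilities of $X$ given $Y=y$ have relative smoothness $s>d/4$ at the
scale $1+|y|$, and that $(1+X)\log(e+|Y|)$ has a moment of some order $q>1$. The vector $Y$ need
not have a density, and the conditional probabilities need not be bounded away from zero. Both
thresholds are sharp: if $q<1$ or $s<d/4$, then every estimator fails to be root-$N$ consistent at
some fixed distribution in the class.

\section{Introduction}

Let $X$ be a discrete random variable with values in $\{0,1,2,\dots\}$ and $p_i=\PP(X=i)$, and let
$Y\in\R^d$ be a random vector whose law $\mu$ has no atoms. We call $(X,Y)$ a mixed-pair. With
$\eta_i(y)=\PP(X=i\,|\,Y=y)$, the entropy of $X$ and its conditional entropy given $Y$ are
$$H(X)=-E\log p_X,\qquad H(X|Y)=-E\log\eta_X(Y).$$
When $H(X)<\infty$, the mutual information is
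\begin{equation}\label{MI}
I(X,Y)=H(X)-H(X|Y)=E\log\frac{\eta_X(Y)}{p_X}.
\end{equation}
The usual notion of a mixed-pair \cite{Nair} also requires $Y$ to have a density $f$. Then
$\eta_i/p_i=f_i/f$, where $f_i$ is the density of $Y$ given $X=i$. Given an i.i.d.\ sample
$\{(X_k,Y_k)\}_{k=1}^N$, the natural benchmark for estimating (\ref{MI}) is the oracle
\begin{equation}\label{oracle}
\bar I=\frac1N\sum_{k=1}^N\log\frac{\eta_{X_k}(Y_k)}{p_{X_k}},
\qquad\text{with}\quad N\,var(\bar I)=\sigma^2:=var\Big(\log\frac{\eta_X(Y)}{p_X}\Big).
\end{equation}

Beknazaryan, Dang and Sang \cite{BDS} use the expansions of Hall and Morton \cite{HM} to obtain
the limit $N(0,\sigma^2)$ for a leave-one-out kernel estimator; their $a^\intercal\Sigma a$ is our
$\sigma^2$. They assume that $X$ takes finitely many values, that $d\le3$, and that $f_i$ decays
like $|y|^{-\alpha_i}$, with $\alpha_i$ larger than $7/3$, $6$ and $15$ for $d=1,2,3$.

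Nearest neighbor estimators for mixed-pairs are known to be consistent \cite{Gao,BK}. Moon,
Sricharan and Hero \cite{Moon} obtain the parametric rate and a central limit theorem in any
dimension, for densities of smoothness above $d/2$ that are bounded below on a bounded support. For
unbounded supports, the strongest results we know are those of Berrett, Samworth and Yuan
\cite{BSY} on entropy and of Berrett and Samworth \cite{BS} on two-sample functionals. The
efficiency theorem of \cite{BS} needs densities of smoothness above $d/2$, a polynomial moment, and
$\int f(M^d/f)^\lambda<\infty$ for some $\lambda>1/2$, where $1/M(y)$ is the local scale of
smoothness of $f$. For Student densities this means $\alpha_i>2d$. One may try to lighten the tails
by transforming $Y$ first, but these theorems still need a smooth density and cover only finitely
many classes. Long tails are also singled out as an open difficulty in the benchmark study
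\cite{Czyz}. The lower smoothness threshold $d/4$ is known for functionals of a density that is
bounded below on a compact set \cite{BM,Laurent}. It is also known for bilinear regression
functionals when the design density is rough but bounded above and below \cite{Liu,McClean}.

We obtain the limit $N(0,\sigma^2)$ for every $d$, for countably valued $X$, and for smoothness
above $d/4$ that is imposed on the $\eta_i$ only. Polynomial tail conditions are replaced by a
logarithmic moment of order $q>1$. For comparison, a logarithmic moment of order one is already
necessary for mere consistency of the Kozachenko--Leonenko entropy estimator \cite{DG}.
Theorem~\ref{thm1} is a finite sample bound on the distance from our estimator to $\bar I$, and
Theorem~\ref{thm2} is the central limit theorem. Theorem~\ref{thm3} verifies its hypothesis under
the moment condition, and also under a condition of the type used in \cite{BS}.
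Theorem~\ref{thm4} shows that the thresholds $q=1$ and $s=d/4$ cannot be lowered. We do not decide
the boundary cases.

Our estimator is not the kernel estimator of \cite{BDS}; it never estimates $H(Y)$. It uses several
known devices. We combine sample splitting with undersmoothing, as in \cite{NR,McClean}, in a
variational formula of the kind used in \cite{NWJ}. We remove bias by the generalized jackknife
\cite{SGO}, which is related to the weighting in \cite{Moon,BSY} and to the extrapolation of
subsampled nearest neighbors in \cite{Dem}. We control interpolation weights through bases of
maximal volume \cite{AK}. What frees the result from conditions on $\mu$ is that each label gets
its own balanced tree of cells, and each point climbs that tree until stable polynomial
interpolation is possible there.

\section{Main results}

Write $|\cdot|$ for the maximum norm and $\mu_i(A)=\PP(X=i,Y\in A)=\int_A\eta_i\,d\mu$. Partition
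$\R^d$ into \emph{roots} as follows. The roots of order $0$ are the $2^d$ unit cubes of $[-1,1)^d$.
For $j\ge1$, the roots of order $j$ are the $4^d-2^d$ cubes of side $2^{j-1}$ that form
$[-2^j,2^j)^d\setminus[-2^{j-1},2^{j-1})^d$. All cubes are half-open. If $y$ lies in the root $Q$ of
order $j$, then
\begin{equation}\label{root}
\side(Q)\le1+|y|\le3\side(Q),\qquad 1+j\le4\log(e+|y|).
\end{equation}
Let $\mathcal D$ consist of the roots and all their dyadic subcubes. A cube has \emph{depth} $h$ if
its side is $2^{-h}$ times that of its root. Let $\mathcal P_\ell$ be the space of polynomials on
$\R^d$ of degree at most $\ell$, and let $D=\dim\mathcal P_\ell$.

\begin{definition}\label{defV}
(Complexity of a mixed-pair). Put $\delta_i(Q)=1$ if $Q$ is a root. For the other $Q\in\mathcal D$
put
$$\delta_i(Q)=1\wedge\inf\Big\{\|\eta_i/\pi-1\|_{L^\infty(Q,\mu)}:\ \pi\in\mathcal P_\ell,\
0<\sup_Q\pi\le2\inf_Q\pi\Big\}.$$
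For $0<\theta<1$ define
$$V_i=\sum_{Q\in\mathcal D}\mu_i(Q)^\theta\delta_i(Q)^2,\qquad V=V(\ell,\theta)=\sum_iV_i.$$
\end{definition}

Note that $\delta_i(Q')\le\delta_i(Q)$ for $Q'\subset Q$, and that $V(\ell,\theta)$ is
nonincreasing in $\ell$. The roots alone give $V_i\ge p_i^\theta$, so $V\ge1$.

We order $\R^d$ linearly by the Morton order. That is, we enumerate the roots, enumerate the $2^d$
children of each cube, and compare two points by the first cubes in which they differ. The word
\emph{interval} always refers to this order. Every $Q\in\mathcal D$ is an interval.

We now define the estimator. Fix an integer $\ell\ge0$ and $0<\varepsilon\le1/2$, and set
$$b=\lceil N^{\varepsilon/5}\rceil,\quad n_0=\lceil N/b\rceil,\quad t=b^4/n_0,\quad
J=\lceil2/\varepsilon\rceil,\quad c_r=\prod_{1\le r'\le J,\ r'\ne r}\frac r{r-r'}.$$
The $c_r$ are the Lagrange weights for extrapolating from the points $1/r$ to $0$, so
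\begin{equation}\label{weights}
\sum_{r=1}^Jc_r=1,\qquad\sum_{r=1}^Jc_rr^{-j}=0\quad(1\le j<J).
\end{equation}
Fix a smooth function $\chi:\R\to[1/24,24]$ that has bounded derivatives of all orders and
satisfies $\chi(x)=x$ on $[1/12,12]$. Split the data into a \emph{pilot} sample of size $n_0$, a
\emph{training} sample of size $4Jn_0$, and an \emph{evaluation} sample of size $n=N-(4J+1)n_0$.
For the finitely many $N$ with $n<N/2$, the estimator is defined to be $0$.

\emph{Trees.} Retain the label $i$ if it occurs at least $b^4$ times in the pilot sample. For a
retained $i$, sort the pilot points with that label. Cut $\R^d$ after every $b^4$-th of them,
omitting the last cut. This gives consecutive intervals, the \emph{leaves}, each containing between
$b^4$ and $2b^4$ of these points. Let $L_i$ be their number. The leaves are the \emph{nodes} of
level $0$. Each further level is obtained by merging consecutive nodes in pairs, an unpaired last
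node being copied. At level $\lceil\log_2L_i\rceil$ the only node is $\R^d$. Let $u=u_i(y)\in[t,1]$
be the proportion of the label $i$ among all pilot points in the leaf that contains $y$.

\emph{Interpolation.} Say that a finite set $S\subset\R^d$ \emph{spans} $y$ if there are weights
$(w_z)_{z\in S}$ with
\begin{equation}\label{span}
\sum_z|w_z|\le D,\qquad\sum_zw_z\pi(z)=\pi(y)\quad\text{for all }\pi\in\mathcal P_\ell.
\end{equation}
Attach to the training observations the successive arrival times of an independent Poisson process
of rate one. Given a retained $i$ and a point $y$, put
$$m=m_i(y)=ub/t,\qquad M=\lceil b^3/u\rceil,$$
and consider the time windows $((a-1)m,am]$ for $1\le a\le JM$. They all lie in $(0,2Jn_0]$. For
window $a$, find the lowest node $U\ni y$ such that the $Y$-values of the window that lie in $U$
span $y$. Take the solution $w$ of (\ref{span}) of least Euclidean norm on these points, and put
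$$Z_a=\sum_kw_{Y_k}\II(X_k=i).$$
Put $Z_a=0$ if there is no such node. Define
\begin{equation}\label{etahat}
\hat\eta_{ir}(y)=u\,\chi\Big(\frac{Z_1+\dots+Z_{rM}}{rMu}\Big),\qquad1\le r\le J.
\end{equation}

\emph{The estimator.} Let $\hat p_i$ be the relative frequency of $i$ in the whole sample, and let
$P_n$ denote the average over the evaluation sample. Set
\begin{equation}\label{Ihat}
\begin{split}
&\hat I_{\ell,\varepsilon}=-\sum_i\hat p_i\log\hat p_i+P_nF,\\
&F(x,y)=\sum_{r=1}^Jc_r\sum_{i\text{ retained}}
\Big\{\II(x=i)\big(1+\log\hat\eta_{ir}(y)\big)-\hat\eta_{ir}(y)\Big\}.
\end{split}
\end{equation}

We need two lemmas. The first shows that, whatever $\mu$ is, few points fail to be spanned. For a
Borel set $U$, let $q_{U,m}(y)$ be the probability that a Poisson process with intensity $m\mu|_U$
does not span $y$. It is nonincreasing in $m$.

\begin{lemma}\label{lem1}
For all $U$ and $m>0$ we have $\mu\{y\in U:q_{U,m}(y)>2^{-b}\}\le2Db/m$.
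\end{lemma}
\begin{proof}
Let $\varphi(z)\in\R^D$ be the vector of monomials of degree at most $\ell$. Given a finite set $S$,
choose among the vectors $\varphi(z)$, $z\in S$, a basis of their linear span that has maximal
volume. By Cramer's rule, the coordinates of each $\varphi(z)$ in this basis lie in $[-1,1]$. Hence
at most $D$ points $z\in S$ are not spanned by $S\setminus\{z\}$.

For a Poisson process $\Pi$ with diffuse intensity $\nu$ and $g\ge0$, the Mecke formula
\cite[Chapter 4]{LP} states that
$E\sum_{z\in\Pi}g(z,\Pi\setminus\{z\})=\int Eg(y,\Pi)\,d\nu(y)$. It gives
$(m/b)\int_Uq_{U,m/b}\,d\mu\le D$. Therefore $\mu\{y\in U:q_{U,m/b}(y)>1/2\}\le2Db/m$. A process
with intensity $m\mu|_U$ is the union of $b$ independent processes with intensity $(m/b)\mu|_U$.
So $q_{U,m}\le q_{U,m/b}^{\,b}$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem2}
Let $0<u\le1$ and $Mu\ge b^3$. Let $\xi_1,\xi_2,\dots$ be i.i.d.\ with mean $x_0$ and
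$E|\xi_1|^j\le12D^ju^{1-j}$ for $j\ge1$, and let $\bar\xi_r$ be the mean of the first $rM$ of them.
Then, for $1\le r\le J$ and every smooth $\Phi$,
$$E(\bar\xi_r-x_0)^4\le Cb^{-6},\qquad
\Big|\sum_{r=1}^Jc_rE\Phi(\bar\xi_r)-\Phi(x_0)\Big|\le Cb^{-3J}\max_{1\le j\le2J}\|\Phi^{(j)}\|_\infty,$$
where $C$ depends only on $D$ and $J$.
\end{lemma}
\begin{proof}
The $j$-th cumulant of $\xi_1$ is a linear combination of products of moments whose orders add up
to $j$. Its modulus is therefore at most $Cu^{1-j}$ for $j\le2J$. By the moment-cumulant formula,
$E(\bar\xi_r-x_0)^j$ is a sum over the partitions of $\{1,\dots,j\}$ without singletons. A
partition with $a$ blocks contributes $\gamma r^{-(j-a)}$, where $\gamma$ does not depend on $r$ and
$$|\gamma|\le C(Mu)^{-(j-a)}\le Cb^{-3(j-a)},\qquad j-a\ge j/2.$$
This proves the first claim, and also $E(\bar\xi_r-x_0)^{2J}\le Cb^{-3J}$. Now expand $\Phi$ at
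$x_0$ to order $2J-1$. By (\ref{weights}), the terms with $1\le j-a<J$ cancel. The other terms and
the Taylor remainder satisfy the stated bound.
\end{proof}

\begin{theorem}\label{thm1}
There is a constant $C=C(d,\ell,\varepsilon)$ such that, for every mixed-pair with
$V(\ell,\theta)<\infty$, where $0<\theta\le1-\varepsilon$, and every $N\ge2$,
\begin{equation}\label{bound}
E|\hat I_{\ell,\varepsilon}-\bar I|\le C\,V(\ell,\theta)
\Big(N^{\theta-1+\varepsilon}\log^2N+N^{-1/2-\varepsilon/10}\Big).
\end{equation}
Moreover, $E\log^2p_X+E\log^2\eta_X(Y)\le CV(\ell,\theta)$, so $I(X,Y)$ and $\sigma^2$ are finite.
\end{theorem}
\begin{proof}
Constants $C$ depend only on $d,\ell,\varepsilon$. Since $1-\theta\ge\varepsilon$, and by Jensen's
inequality,
\begin{equation}\label{elem}
x\log^2x\le Cx^\theta\ \ (0<x\le1),\qquad\log(1+z)\le Cz^{1-\theta}\ \ (z>0),\qquad
\int\eta_i^\theta d\mu\le p_i^\theta\le V_i.
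\end{equation}
This proves the last assertion, and shows that $E\bar I^2\le CV$. Also
$|\hat I_{\ell,\varepsilon}|\le CN$ always. We may therefore assume that $N$ is large, and we may
discard any event of probability at most $CN^{-2}$. Put
$$\beta_i=t^{1-\theta}V_i\log N,\qquad\beta=\sum_i\beta_i.$$
We have $2/N\le t\le b^5/N\le32N^{\varepsilon-1}$. Hence $\beta\ge VN^{\theta-1}\ge1/N$, and it is
enough to prove
\begin{equation}\label{goal}
E|\hat I_{\ell,\varepsilon}-\bar I|\le C\{\beta\log N+V(bN)^{-1/2}\}.
\end{equation}

\emph{Step 1: reductions.} Let $P_N$ be the average over the whole sample, and let
$g(x,y)=\log\eta_x(y)$. Then
$$\hat I_{\ell,\varepsilon}-\bar I=-\sum_i\hat p_i\log\frac{\hat p_i}{p_i}+(P_n-P_N)g+P_n(F-g).$$
The sum over $i$ is nonnegative. By Jensen's inequality and (\ref{elem}), its mean is at most
$$\sum_ip_i\log\frac{E\hat p_i^2}{p_i^2}\le\sum_ip_i\log\Big(1+\frac1{Np_i}\Big)\le CVN^{\theta-1}.$$
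The second term has mean zero and variance $(1/n-1/N)\,var(g)\le CV/(bN)$. It remains to bound
$P_n(F-g)$. Since $\sum_i\eta_i=1$, we have $F-g=\sum_i\psi_i$, where
$$\psi_i(x,y)=\begin{cases}
\displaystyle\sum_rc_r\Big\{\II(x=i)\log\frac{\hat\eta_{ir}(y)}{\eta_i(y)}
-\hat\eta_{ir}(y)+\eta_i(y)\Big\}&\text{if $i$ is retained},\\[2mm]
\eta_i(y)-\II(x=i)\big(1+\log\eta_i(y)\big)&\text{otherwise}.
\end{cases}$$

Attach fictitious independent copies of $(X,Y)$ to the arrival times after the $4Jn_0$-th one. This
changes the estimator only if there are more than $4Jn_0$ arrivals in $(0,2Jn_0]$, an event whose
probability is exponentially small in $n_0$. So we may regard the training data as a marked Poisson
process, independent of the other two samples.

\emph{Step 2: the trees.} Let $P$ be the law of $(X,Y)$ and let $P'$ be the empirical law of the
pilot sample. Consider the sets $\{X=i,Y\in U\}$ and $\{Y\in U\}$, where $i$ is any label and $U$ is
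any interval. They cut out at most $K\le Cn_0^2$ subsets of any $2n_0$ points. The relative
Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL} state that each of the suprema of
$(P-P')/\sqrt P$ and $(P'-P)/\sqrt{P'}$ over these sets exceeds $x$ with probability at most
$4Ke^{-n_0x^2/4}$. Take $x=\sqrt t/2$. Outside an event of probability $CN^2e^{-b^4/16}$, all these
sets $S$ satisfy
$$P(S)\le2\max\{P'(S),t\},\qquad\text{and}\qquad P(S)\ge P'(S)/2\ \text{ if }P'(S)\ge t.$$
From now on we condition on a pilot sample that has this property and has distinct $Y$-values. A
label that is not retained has $p_i\le2t$. Each leaf $U$ of a retained label $i$ satisfies
\begin{equation}\label{leaf}
t/2\le\mu_i(U)\le4t,\qquad\frac14\le\frac{u_i(y)\,\mu(U)}{\mu_i(U)}\le4\quad(y\in U).
\end{equation}
In particular, $L_i\le2p_i/t$ and $p_i\ge1/N$.

Fix a retained $i$. If a node $U$ lies in a root, let $\delta_U=\delta_i(Q)$, where $Q$ is the
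smallest cube of $\mathcal D$ that contains $U$. This cube exists because $U$ has at least two
points. Otherwise let $\delta_U=1$. We claim that
\begin{equation}\label{count}
\sum_{\text{nodes }U}t\,\delta_U^2\le C\beta_i.
\end{equation}
There are at most $C\log N$ levels, so it is enough to bound the sum over one level by
$Ct^{1-\theta}V_i$. The nodes of a level are disjoint intervals, and each satisfies
$t\le2t^{1-\theta}\mu_i(U)^\theta$. A node with smallest cube $Q$ crosses one of the $2^d-1$ cuts
between consecutive children of $Q$. Thus at most $2^d-1$ nodes of the level correspond to a given
$Q$, and the nodes that lie in roots contribute at most $2^{d+1}t^{1-\theta}V_i$. For each
remaining node, $\mu_i(U)^\theta\le\sum\mu_i(Q)^\theta$, the sum being over the roots that meet
$U$. Every root meets at most two such nodes, so these contribute at most $4t^{1-\theta}V_i$. This
proves (\ref{count}).

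\emph{Step 3: the exceptional points.} Call a node \emph{good} if $\delta_U<1/5$ and \emph{bad}
otherwise. The children of a good node are good, and the top node is bad. By (\ref{count}) there
are at most $C\beta_i/t$ bad nodes. If $U$ is good and $\delta_U<\delta<1/5$, there are
$\pi\in\mathcal P_\ell$ and $c>0$ such that
\begin{equation}\label{approx}
|\eta_i-\pi|\le2c\delta,\qquad4c/5\le\eta_i\le12c/5\qquad\mu\text{-a.e.\ on }U.
\end{equation}
Together with (\ref{leaf}), this gives
\begin{equation}\label{comp}
1/12\le\eta_i(z)/u_i(y)\le12\qquad\text{for all $y\in U$ and $\mu$-a.e.\ $z\in U$}.
\end{equation}
For good $U$ let $S_U=\{y\in U:q_{U,m_i(y)}(y)>2^{-b}\}$. If $\bar\eta$ is the essential supremum
of $\eta_i$ on $U$, then $m_i(y)\ge\bar\eta b/(12t)$ on $U$. Lemma~\ref{lem1} therefore yields
\begin{equation}\label{SU}
\mu_i(S_U)\le\bar\eta\,\mu(S_U)\le24Dt.
\end{equation}

Let $A_U$ be the set of $y$ for which $U$ is the lowest good node with $y\in U\setminus S_U$. These
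sets are disjoint. If $U$ is not a leaf, $A_U$ is covered by the sets $S_{U'}$ of the children $U'$
of $U$. By (\ref{leaf}) and (\ref{SU}), at every level,
\begin{equation}\label{AU}
\mu_i(A_U)\le Ct.
\end{equation}
Let $B_i$ be the complement of $\bigcup_UA_U$. A point of $B_i$ lies either in a bad leaf, or in
$S_U$ for a good child $U$ of a bad node. Hence (\ref{leaf}), (\ref{comp}) and (\ref{SU}) give
$$\mu_i(B_i)+\int_{B_i}u_i\,d\mu\le C\beta_i.$$
If $i$ is not retained, put $B_i=\R^d$ and $u_i=0$. The same bound then holds, because
$p_i\le(2t)^{1-\theta}p_i^\theta$. In both cases
$$|\psi_i(x,y)|\le C\big\{\II(x=i)\big(\log N+|\log\eta_i(y)|\big)+u_i(y)+\eta_i(y)\big\}.$$
By (\ref{elem}), $\eta_i|\log\eta_i|\le\eta_i\log N+CN^{\theta-1}\eta_i^\theta$. Consequently
\begin{equation}\label{badpart}
\sum_iE\big[|\psi_i(X,Y)|\,\II(Y\in B_i)\big]\le C\beta\log N.
\end{equation}

\emph{Step 4: pointwise bounds on $A_U$.} Fix a retained $i$ and a point $y\in A_U$ at which
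(\ref{approx}) holds along a sequence $\delta\downarrow\delta_U$. Almost every $y\in A_U$ qualifies.
Put $Z_a^*=Z_a$ if the points of window $a$ in $U$ span $y$, and $Z_a^*=0$ otherwise. The $Z_a^*$
are i.i.d. They depend only on the training points whose $Y$-values lie in $U$, and
$\PP(Z_a^*\ne Z_a)\le2^{-b}$.

The weights $w$ do not depend on the training labels. So, given the $Y$-values of the window, and on
the event of spanning, the mean of $Z_a^*$ is $\sum_zw_z\eta_i(z)$. By (\ref{span}) and
(\ref{approx}) this differs from $\eta_i(y)$ by at most $2(D+1)c\delta\le5D\delta\,\eta_i(y)$. In
the same way, (\ref{comp}) gives $E|Z_a^*|\le12Du$, while $|Z_a^*|\le D$. Thus $\xi_a=Z_a^*/u$
satisfies the hypotheses of Lemma~\ref{lem2}, and its mean $x_0$ obeys
\begin{equation}\label{bias}
|x_0-x_1|\le C(\delta_U+2^{-b}),\qquad\text{where }x_1=\eta_i(y)/u\in[1/12,12].
\end{equation}
Define
$$\rho_{ir}(y)=\frac{\chi(\bar\xi_r)}{x_1},\qquad
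\Phi_y(x)=\log\frac{\chi(x)}{x_1}-\frac{\chi(x)}{x_1}+1,\qquad
G_i(y)=\sum_rc_r\Phi_y(\bar\xi_r).$$
We have $1/288\le\rho_{ir}\le288$, and the derivatives of $\Phi_y$ up to order $2J$ are bounded by
$C$. Since $\chi(x_1)=x_1$, also $|\rho_{ir}-1|\le C|\bar\xi_r-x_1|$ and
$|\Phi_y(x)|\le C(x-x_1)^2$. Now Lemma~\ref{lem2}, (\ref{bias}) and $b^{-3J}\le1/N$ give
\begin{align}
|EG_i(y)|&\le C(\delta_U^2+N^{-1}),\label{mean}\\
\{EG_i(y)^2\}^{1/2}+E(\rho_{ir}(y)-1)^2&\le C(\delta_U^2+b^{-3}).\label{second}
\end{align}

Put $\rho_{ir}=1$ on $B_i$, and let
$$\psi^*(x,y)=\sum_i\sum_rc_r\big\{\II(x=i)\log\rho_{ir}(y)-\eta_i(y)(\rho_{ir}(y)-1)\big\}.$$
For $y\notin B_i$, the $i$-th summand equals $\psi_i(x,y)$ except with probability
$JM2^{-b}\le CN2^{-b}$. Both are bounded in modulus by $C\{\II(x=i)+\eta_i(y)\}$. Together with
(\ref{badpart}), this shows that
\begin{equation}\label{replace}
E|P_n(F-g)-P_n\psi^*|\le C\beta\log N.
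\end{equation}

\emph{Step 5: summation.} Write $P_n\psi^*=P\psi^*+(P_n-P)\psi^*$. We have
$$P\psi^*=\sum_{i\text{ retained}}\ \sum_{U\text{ good}}T_{iU},\qquad T_{iU}=\int_{A_U}G_i\,d\mu_i.$$
Fix $i$. By (\ref{count}), (\ref{AU}) and (\ref{mean}), $|E\sum_UT_{iU}|\le C(\beta_i+p_i/N)$. By
(\ref{AU}), (\ref{second}) and Minkowski's inequality, the standard deviation of $T_{iU}$ is at
most $Ct(\delta_U^2+b^{-3})$. Within one level the $T_{iU}$ are independent, since they depend on
the Poisson process in disjoint sets. Level $h$ has at most $2^{1-h}L_i$ nodes. We add variances
within each level and standard deviations across the levels:
$$\Big\{var\Big(\sum_UT_{iU}\Big)\Big\}^{1/2}
\le C\sum_Ut\delta_U^2+Ctb^{-3}\sum_{h\ge0}(2^{1-h}L_i)^{1/2}
\le C\beta_i+Cb^{-3}\sqrt{tp_i}.$$
Here $b^{-3}\sqrt t\le(bN)^{-1/2}$. Retained labels have $p_i\ge1/N$, so they satisfy
$\sqrt{p_i}\le V_i(1+N^{\theta-1/2})$. Summing over $i$ by the triangle inequality, we get
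\begin{equation}\label{Ppsi}
E|P\psi^*|\le C\{\beta+V(bN)^{-1/2}\}.
\end{equation}

Finally,
$$|\psi^*(x,y)|\le C\sum_r\Big\{|\rho_{xr}(y)-1|+\sum_i\eta_i(y)|\rho_{ir}(y)-1|\Big\}.$$
By Jensen's inequality, (\ref{second}), (\ref{AU}) and (\ref{count}),
$$E\psi^*(X,Y)^2\le C\sum_{r,i}\int E(\rho_{ir}-1)^2d\mu_i\le C(\beta+b^{-3}).$$
The evaluation sample is independent of $\psi^*$, so
$$E|(P_n-P)\psi^*|\le C\{(\beta+b^{-3})/N\}^{1/2}\le C\{\beta+(bN)^{-1/2}\}.$$
This bound, (\ref{replace}) and (\ref{Ppsi}) prove (\ref{goal}).
\end{proof}

The constant in (\ref{bound}) does not depend on the distribution, so the two tuning parameters can
be eliminated. Let $j_N$ be the largest integer $j\in[2,\log\log N]$ with $C(d,j,1/j)\le\log N$, and
let $j_N=2$ if there is none. Then $j_N\to\infty$. Define
$$\hat I=\hat I_{j_N,1/j_N}.$$
This estimator uses no knowledge of the smoothness, the tails or the supports.

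\begin{theorem}\label{thm2}
If $V(\ell,\theta)<\infty$ for some $\ell\ge0$ and $0<\theta<1$, then
$$E|\hat I-\bar I|\le N^{\theta-1+o(1)}+o(N^{-1/2}).$$
In particular, if $\theta<1/2$, then $\sqrt N\,E|\hat I-\bar I|\to0$ and
\begin{equation}\label{clt}
\sqrt N\big(\hat I-I(X,Y)\big)\to N(0,\sigma^2)\quad\text{in distribution}.
\end{equation}
\end{theorem}
\begin{proof}
For large $N$ we have $V(j_N,\theta)\le V(\ell,\theta)$ and $\theta\le1-1/j_N$. By
Theorem~\ref{thm1},
$$E|\hat I-\bar I|\le V(\ell,\theta)
\Big(N^{\theta-1+1/j_N}\log^3N+N^{-1/2-1/(10\log\log N)}\log N\Big).$$
This is the first claim. Since $\sigma^2<\infty$, the classical central limit theorem applies to
$\bar I$, and (\ref{clt}) follows.
\end{proof}

If $\sigma=0$, as under independence, the limit in (\ref{clt}) is the point mass at $0$. If
$\sigma>0$, one can compute $\hat I$ on a fixed number $k\ge2$ of equal parts of the sample.
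Student's interval with $k-1$ degrees of freedom is then asymptotically exact.

We next express the hypothesis of Theorem~\ref{thm2} through smoothness and moments.

\begin{definition}\label{defS}
(Smooth mixed-pair). Let $s>0$, let $\Lambda(i,y)\ge1$ be measurable, and put
$R(i,y)=(1+|y|)/\Lambda(i,y)$. The mixed-pair is $s$-smooth with roughness $\Lambda$ if the
following holds for each $i$ and $\mu_i$-a.e.\ $y$. There is a polynomial $\pi$ of degree less than
$s$ such that $|\pi-1|\le1/3$ on the ball $\{z:|z-y|\le R(i,y)\}$ and
$$\Big|\frac{\eta_i(z)}{\eta_i(y)}-\pi(z)\Big|\le\Big(\frac{|z-y|}{R(i,y)}\Big)^s
\quad\text{for $\mu$-a.e.\ $z$ in this ball}.$$
In this case we write
$$W=(1+X)\,\Lambda(X,Y)^d\log(e+|Y|).$$
\end{definition}

A constant $\Lambda$ means smoothness at the scale $1+|y|$. This is the case stated in the abstract,
and it is typical of polynomial tails; see Section~\ref{sec3}.

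\begin{theorem}\label{thm3}
Let the mixed-pair be $s$-smooth with roughness $\Lambda$. Let $\ell=\lceil s\rceil-1$ and
$0<\gamma<\min\{1,2s/d\}$. Then $V(\ell,1-\gamma)<\infty$ under either of the following conditions.
\begin{enumerate}
\item[(a)] $EW^q<\infty$ for some $q>0$ with $\gamma<q/(q+1)$.
\item[(b)] Each $\mu_i$ has a density $g_i$ with $1/2\le g_i(z)/g_i(y)\le2$ on the balls of
Definition~\ref{defS}, and
$E\big[\{g_X(Y)R(X,Y)^d\}^{-\gamma}\log(e\Lambda(X,Y))\big]<\infty$.
\end{enumerate}
In particular, the central limit theorem (\ref{clt}) holds whenever
\begin{equation}\label{cond}
s>d/4\qquad\text{and}\qquad EW^q<\infty\ \text{ for some }q>1,
\end{equation}
and also whenever (b) holds with $1/2<\gamma<\min\{1,2s/d\}$.
\end{theorem}
\begin{proof}
Constants may now depend on $d,s,q,\gamma$. Let $\Omega_i$ be a set of full $\mu_i$-measure on which
the pointwise hypotheses hold. For $y\in Q\cap\Omega_i$,
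\begin{equation}\label{deltaR}
\delta_i(Q)\le\min\big\{1,\,C(\side(Q)/R(i,y))^s\big\}.
\end{equation}
For a root this follows from (\ref{root}), and it is trivial if $\side(Q)>R(i,y)$. Otherwise use the
polynomial $\eta_i(y)\pi$ in Definition~\ref{defV}.

(a) If $Q$ has depth $h$ in a root of order $j$, give the pair $(i,Q)$ the rank $(1+i)(1+j)2^{hd}$.
For $v\ge0$ let $\mathcal G_v$ be the set of pairs with rank in $[2^v,2^{v+1})$. For each $h$ with
$hd\le v$, there are at most $C(v+1)2^{v-hd}$ possible pairs $(i,j)$, each with at most
$4^d2^{hd}$ cubes. So $\#\mathcal G_v\le C(v+1)^22^v$. For fixed $i$ the cubes in $\mathcal G_v$
are disjoint, because the ranks of distinct nested cubes differ by a factor of at least $2$.

If $(i,Q)\in\mathcal G_v$, then (\ref{root}) shows that on $\{X=i,Y\in Q\}$
$$\side(Q)/R(X,Y)\le2^{-h}\Lambda(X,Y)\le C(2^{-v}W)^{1/d}.$$
Put $\kappa=\min\{q,2s/(d(1-\gamma))\}$. By (\ref{deltaR}),
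$\delta_i(Q)^{2/(1-\gamma)}\le C(2^{-v}W)^\kappa$ almost surely on that event. H\"older's inequality
gives
\begin{align*}
\sum_{\mathcal G_v}\mu_i(Q)^{1-\gamma}\delta_i(Q)^2
&\le(\#\mathcal G_v)^\gamma\Big(\sum_{\mathcal G_v}\mu_i(Q)\delta_i(Q)^{2/(1-\gamma)}\Big)^{1-\gamma}\\
&\le C(v+1)^2\,2^{v\{\gamma-\kappa(1-\gamma)\}}(EW^\kappa)^{1-\gamma}.
\end{align*}
This is summable in $v$, since $\kappa(1-\gamma)=\min\{q(1-\gamma),2s/d\}>\gamma$.

(b) Let $\mathcal W_i$ be the family of maximal cubes $Q\in\mathcal D$ that contain some
$y\in\Omega_i$ with $\side(Q)\le R(i,y)$. These cubes are disjoint and cover $\Omega_i$. On such a
cube $g_i$ varies by a factor of at most $4$. Moreover $R(i,z)\le3\side(Q)$ for all
$z\in Q\cap\Omega_i$, by maximality or, for a root, by (\ref{root}). It follows that the depth of
$Q$ satisfies $2^{h(Q)}\le3\Lambda(i,z)$, and that
\begin{equation}\label{whit}
(1+h(Q))\,\mu_i(Q)^{1-\gamma}\le C\int_Q\{g_i(z)R(i,z)^d\}^{-\gamma}\log(e\Lambda(i,z))\,d\mu_i(z).
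\end{equation}
By (\ref{deltaR}) and H\"older's inequality, the cubes $k\ge0$ generations below $Q$ contribute at
most $C2^{k(d\gamma-2s)}\mu_i(Q)^{1-\gamma}$ to $V_i$. This is summable in $k$. Every other cube is,
up to a $\mu_i$-null set, the union of the members of $\mathcal W_i$ that it contains. Since
$x^{1-\gamma}$ is subadditive, these cubes contribute at most
$\sum_{Q\in\mathcal W_i}h(Q)\mu_i(Q)^{1-\gamma}$. Summing (\ref{whit}) over $Q$ and $i$ proves (b).

Under (\ref{cond}) we may take $\gamma>1/2$ in (a). The last assertions thus follow from
Theorem~\ref{thm2}.
\end{proof}

Condition (b) has the form of the integrability condition in \cite{BS}, with $1/R$ in the role of
$M$. Suppose, as there, that the densities are bounded, that $R\le1$ and that $Y$ has a moment of
some positive order. Then H\"older's inequality removes the logarithm in (b), at the cost of an
arbitrarily small decrease of $\gamma$.

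Our last theorem shows that neither threshold in (\ref{cond}) can be lowered. Since (\ref{clt})
concerns a fixed distribution, we prove failure at a fixed distribution. We use moment matching as
in \cite{WY}, random signs as in \cite{BM}, and a superposition of perturbations at many scales as
in \cite{BR}.

\begin{theorem}\label{thm4}
Let $T_N$ be any sequence of estimators, possibly randomized, and let $s,q>0$. Assume that
$$\text{(a) }\ \rho>\frac q{q+1},\qquad\text{or}\qquad
\text{(b) }\ s<\frac d4\ \text{ and }\ \rho>\frac{4s}{4s+d}.$$
Then there is an $s$-smooth mixed-pair such that $Y$ has a density, $EW^q<\infty$ and
\begin{equation}\label{lower}
\limsup_{N\to\infty}\PP\big(|T_N-I(X,Y)|>N^{-\rho}\big)\ge1/2.
\end{equation}
In case (a) we can take $\Lambda$ constant, and either $X$ binary or $Y$ bounded. In case (b) we can
take $X$ binary. If $q<1$ or $s<d/4$, then $\rho<1/2$ is allowed, so that $\sqrt N(T_N-I(X,Y))$ is
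not tight.
\end{theorem}
\begin{proof}
We first build a discrete pair $(\Gamma,B)$. Cut the positive integers into consecutive blocks of
sizes $k_v$, $v\ge v_0$, where $v_0$ is large. Let $\PP(\Gamma=j)=w_v/k_v$ for $j$ in block $v$, and
put the remaining mass at $0$. Given $\Gamma=j$, let $B$ be Bernoulli with parameter
$\vartheta_j\in[1/3,2/3]$, where $\vartheta_0=1/2$. With $H_2$ the binary entropy function,
\begin{equation}\label{table}
I(\Gamma,B)=H_2(E\vartheta_\Gamma)-EH_2(\vartheta_\Gamma).
\end{equation}
Put a prior on $\vartheta$ as follows. Draw independent fair bits $\omega_v$. Then draw the
$\vartheta_j$ of block $v$ independently from a law $\Pi_{v,\omega_v}$, where $\Pi_{v,0}$ and
$\Pi_{v,1}$ have the same mean. Let
$$N_v=2^{v^3},\qquad\Delta_v=w_v\Big|\int H_2\,d(\Pi_{v,0}-\Pi_{v,1})\Big|.$$
Condition on the $\vartheta_j$ outside block $v$. In both cases we shall arrange that
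\begin{enumerate}
\item[(i)] $w_vk_v^{-1/2}+N_v^{-\rho}=o(\Delta_v)$;
\item[(ii)] the two mixture laws of $N_v$ observations of $(\Gamma,B)$, given $\omega_v=0$ and given
$\omega_v=1$, have total variation distance $o(1)$, uniformly in the conditioning.
\end{enumerate}
The pair $(X,Y)$ will be a recoding of $(\Gamma,B)$ with independent noise, and will have the same
mutual information.

These properties imply (\ref{lower}). By (\ref{table}) and Chebyshev's inequality, $I(\Gamma,B)$ is
within $O_P(w_vk_v^{-1/2})$ of a number that depends only on $\omega_v$ and the conditioning. The
two possible numbers differ by $\Delta_v$. By (ii), the test that picks the number closer to
$T_{N_v}$ errs with probability at least $1/2-o(1)$. By (i), the prior mean of
$\PP_\vartheta(|T_{N_v}-I|>N_v^{-\rho})$ is then at least $1/2-o(1)$. The reverse Fatou lemma gives
a $\vartheta$ for which (\ref{lower}) holds.

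Below, $Q_j$ denotes the unit cube centered at $(8^{j+1},0,\dots,0)$.

(a) Choose $\rho'$ and $a$ with $q/(q+1)<\rho'<\min\{\rho,1\}$ and $1-\rho'<a<\rho'/q$. Choose an
integer $K\ge1$ with $a+(K+1)(1-\rho'-a)<0$. Let $w_v=N_v^{-\rho'}$ and $k_v=\lceil N_v^a\rceil$.
Then $E\Gamma^q\le\sum_vw_v(vk_v)^q<\infty$.

Since $H_2$ is not a polynomial, there is an arithmetic progression $x_0,\dots,x_{K+1}$ in
$[1/3,2/3]$ with $\sum_l(-1)^l\binom{K+1}lH_2(x_l)\ne0$. Let $\Pi_{v,0}$ and $\Pi_{v,1}$ put mass
$2^{-K}\binom{K+1}l$ at $x_l$, for even $l$ and for odd $l$ respectively. Then $\Delta_v$ is a
positive constant times $w_v$, so (i) holds. The first $K$ moments of the two laws agree. Hence,
given the sampled values of $\Gamma$, the sampled values of $B$ have the same law under both
hypotheses unless some $j$ in block $v$ occurs more than $K$ times. That event has probability at
most $k_v(N_vw_v/k_v)^{K+1}\to0$, which gives (ii).

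Now take either $X=B$ and $Y$ uniform on $Q_\Gamma$, or $X=\Gamma$ and $Y$ uniform on $Q_B$. In both
versions each $\eta_i$ is constant on each cube that carries mass. The ball of radius $(1+|y|)/4$
about $y\in Q_j$ meets no other cube $Q_{j'}$. So Definition~\ref{defS} holds with $\Lambda=4$ and
$\pi=1$, and $W\le C(1+\Gamma)$.

(b) Let
$$w_v=2^{-v^2},\qquad n_v=\lceil N_v^{2/(4s+d)}\rceil,\qquad k_v=n_v^d,\qquad a_v=(2n_v)^{-s}/3.$$
Let $\Pi_{v,0}$ be the point mass at $1/2$, and let $\Pi_{v,1}$ be uniform on the two points
$(1\pm a_v)/2$. Then $\Delta_v\ge w_va_v^2/2=N_v^{-4s/(4s+d)-o(1)}$. Also $k_v^{-1/2}=o(a_v^2)$,
because $s<d/4$. So (i) holds. With independent random signs $\epsilon_j$, the $\chi^2$-divergence
of the second mixture law from the first is
$$E\Big(1+\frac{w_va_v^2}{k_v}\sum_{j=1}^{k_v}\epsilon_j\Big)^{N_v}-1
\le\exp\Big(\frac{N_v^2w_v^2a_v^4}{2k_v}\Big)-1\le e^{w_v^2}-1\to0.$$
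This gives (ii).

Take $X=B$. If $\Gamma=0$, let $Y$ be uniform on $Q_0$. Divide $Q_v$ into $k_v$ equal cubes, shrink
each about its center by the factor $1/2$, and index the resulting cubes by block $v$. If $\Gamma=j$
is in block $v$, let $Y$ be uniform on the cube with index $j$. For $y,z$ in different small cubes
of $Q_v$,
$$|\eta_i(z)/\eta_i(y)-1|\le3a_v=(2n_v)^{-s}\le|z-y|^s.$$
So Definition~\ref{defS} holds with $R=1$ and $\pi=1$. On $Q_v$ we have $W\le C(v+1)8^{vd}$, so all
moments of $W$ are finite.
\end{proof}

These theorems also identify the rate when the tails are too heavy for (\ref{clt}). Let $s\ge d/4$
and $0<q<1$. On the $s$-smooth pairs with $EW^q<\infty$, Theorems~\ref{thm2} and~\ref{thm3} give
$E|\hat I-I(X,Y)|\le N^{-q/(q+1)+o(1)}$. By Theorem~\ref{thm4}, no estimator attains a larger
exponent throughout this class.

\section{Examples}\label{sec3}

We have not run simulations, and we have not optimized the constants of the construction for
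moderate $N$. Instead we check (\ref{cond}) in some standard models, including those simulated in
\cite{BDS}.

Let $s=\lfloor d/4\rfloor+1$, so that one derivative is enough when $d\le3$. Suppose that the
$\eta_i$ have positive $C^s$ versions on $\R^d$ such that, for some $\kappa\ge0$ and uniformly in
$i$, all partial derivatives $\partial^j$ of order $j$ satisfy
\begin{equation}\label{der}
|\partial^j\log\eta_i(y)|\le C(1+|y|)^{(\kappa-1)j},\qquad1\le j\le s.
\end{equation}
For small $c>0$ and $|z-y|\le c(1+|y|)^{1-\kappa}$, we then have
$|\partial^j\eta_i(z)|\le C'(1+|y|)^{(\kappa-1)j}\eta_i(y)$. By Taylor's formula the pair is
$s$-smooth with $\Lambda=C''(1+|y|)^\kappa$. Hence (\ref{clt}) holds as soon as
\begin{equation}\label{mom}
E\big[\{(1+X)(1+|Y|)^{\kappa d}\log(e+|Y|)\}^q\big]<\infty\quad\text{for some }q>1.
\end{equation}
A sufficient condition for (\ref{der}) is that the conditional densities are positive and satisfy
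$|\partial^jf_i|\le C(1+|y|)^{(\kappa-1)j}f_i$. Indeed, $f=\sum_ip_if_i$ inherits these bounds, and
$\log\eta_i=\log p_i+\log f_i-\log f$. In the first four examples $X$ takes finitely many values.

1). \emph{Polynomial and heavier tails.} Multivariate Student densities satisfy these bounds with
$\kappa=0$, for arbitrary locations, positive definite shape matrices and positive degrees of
freedom. So (\ref{clt}) holds in every dimension and for all tail exponents $\alpha_i>d$, which is
the whole integrable range and includes the Cauchy laws. The same holds for densities proportional
to $(1+\|y\|_2^2)^{-d/2}\log^{-c_i}(e+\|y\|_2^2)$ with $c_i>2$, which have no moment of any positive
order. Pareto densities with a common left endpoint are covered as well, since their $\eta_i$ extend
to $\R$ with (\ref{der}) and $\kappa=0$.

2). \emph{Oscillating polynomial tails.} Assume only that $|\partial^jf_i|\le Cf_i$ and
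$0<f_i(y)\le C(1+|y|)^{-\alpha_i}$. Then $\kappa=1$, and (\ref{mom}) holds if all $\alpha_i>2d$. For
$d=1,2,3$ the thresholds are $2$, $4$ and $6$, compared with $7/3$, $6$ and $15$ in \cite{BDS}.

3). \emph{Gaussian classes.} Normal densities with arbitrary means and nonsingular covariance
matrices satisfy the bounds with $\kappa=2$, and (\ref{mom}) holds.

4). \emph{Logistic regression.} If $\eta_i(y)$ is proportional to $\exp(a_i+b_i^\intercal y)$, then
(\ref{der}) holds with $\kappa=1$. So (\ref{clt}) holds for every atomless law of $Y$ that has a
moment of order greater than $d$. This law may have a discontinuous density, or it may be
concentrated on a curve or a fractal.

5). \emph{Infinitely many classes.} Let $p_i\le C(1+i)^{-c}$ with $c>2$. Let the $f_i$ be Student
densities whose parameters range over a compact subset of the parameter space. Then $\kappa=0$, and
(\ref{mom}) holds for $1<q<c-1$.

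\begin{thebibliography}{99}

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing.
\emph{J. Comput. System Sci.} 74 (2008), 97--114.

\bibitem{BDS} A. Beknazaryan, X. Dang and H. Sang. On mutual information estimation for mixed-pair
random variables. arXiv:1812.10741.

\bibitem{BS} T. B. Berrett and R. J. Samworth. Efficient functional estimation and the super-oracle
phenomenon. \emph{Ann. Statist.} 51 (2023), 668--690. Conditions are quoted from arXiv:1904.09347.

\bibitem{BSY} T. B. Berrett, R. J. Samworth and M. Yuan. Efficient multivariate entropy estimation
via $k$-nearest neighbour distances. \emph{Ann. Statist.} 47 (2019), 288--318.

\bibitem{BR} P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: sharp
best order of convergence estimates. \emph{Sankhy\=a Ser. A} 50 (1988), 381--393.

\bibitem{BM} L. Birg\'e and P. Massart. Estimation of integral functionals of a density.
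\emph{Ann. Statist.} 23 (1995), 11--29.

\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some
recent advances. \emph{ESAIM Probab. Stat.} 9 (2005), 323--375.

\bibitem{BK} A. Bulinski and A. Kozhevin. Statistical estimation of conditional Shannon entropy.
arXiv:1804.08741.

\bibitem{Czyz} P. Czy\.z, F. Grabowski, J. E. Vogt, N. Beerenwinkel and A. Marx. Beyond normal: on
the evaluation of mutual information estimators. arXiv:2306.11078.

\bibitem{Dem} E. Demirkaya, Y. Fan, L. Gao, J. Lv, P. Vossler and J. Wang. Optimal nonparametric
inference with two-scale distributional nearest neighbors. \emph{J. Amer. Statist. Assoc.} 119
(2024).

\bibitem{DG} L. Devroye and L. Gy\"orfi. On the consistency of the Kozachenko--Leonenko entropy
estimate. arXiv:2102.12952.

\bibitem{Gao} W. Gao, S. Kannan, S. Oh and P. Viswanath. Estimating mutual information for
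discrete-continuous mixtures. arXiv:1709.06212.

\bibitem{HM} P. Hall and S. C. Morton. On the estimation of entropy.
\emph{Ann. Inst. Statist. Math.} 45 (1993), 69--88.

\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University
Press, 2017.

\bibitem{Laurent} B. Laurent. Efficient estimation of integral functionals of a density.
\emph{Ann. Statist.} 24 (1996), 659--681.

\bibitem{Liu} L. Liu, R. Mukherjee, W. K. Newey and J. M. Robins. Semiparametric efficient empirical
higher order influence function estimators. arXiv:1705.07577.

\bibitem{McClean} A. McClean, S. Balakrishnan, E. H. Kennedy and L. Wasserman. Double cross-fit
doubly robust estimators: beyond series regression. arXiv:2403.15175.

\bibitem{Moon} K. R. Moon, K. Sricharan and A. O. Hero III. Ensemble estimation of generalized
mutual information with applications to genomics. arXiv:1701.08083.

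\bibitem{Nair} C. Nair, B. Prabhakar and D. Shah. On entropy for mixtures of discrete and continuous
variables. arXiv:cs/0607075.

\bibitem{NR} W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric
estimation. arXiv:1801.09138.

\bibitem{NWJ} X. Nguyen, M. J. Wainwright and M. I. Jordan. Estimating divergence functionals and
the likelihood ratio by convex risk minimization. \emph{IEEE Trans. Inform. Theory} 56 (2010),
5847--5861.

\bibitem{SGO} W. R. Schucany, H. L. Gray and D. B. Owen. On bias reduction in estimation.
\emph{J. Amer. Statist. Assoc.} 66 (1971), 524--533.

\bibitem{WY} Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best
polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62 (2016), 3702--3720.

\end{thebibliography}

\end{document}
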